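\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\sm}{\mathsf{sm}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Zero-th Order Complexity of Global Softmax Attention Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models can be fine-tuned from loss values alone. The known dimension-free analyses of such methods either stop at a stationary point or assume convexity or a Polyak--{\L}ojasiewicz inequality, which softmax attention does not satisfy in general.

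We study how many forward passes are needed to minimize the unregularized attention loss \emph{globally}, on arbitrary data. Let $B$ be the product of the feature norm and the parameter norm. For one head and a fixed context length, the answer is $\epsilon^{-\Theta(B)}$ as the error $\epsilon$ tends to zero. At constant error and context length about $B^2$, it is $\exp(\wt\Theta(B^2))$. The upper bounds do not depend on the number of parameters or examples, and use one non-adaptive batch of noisy loss values. The lower bounds hold for adaptive algorithms that also receive gradients. For norm-bounded transformers of any fixed depth, $\mathrm{poly}(1/\epsilon)\cdot\log n$ forward passes globally optimize all query--key matrices, at every width and context length $n$. These are bounds on queries: polynomial running time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{abstract}

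\section{Introduction}

A zero-th order method sees only values of the loss. The standard example is SPSA \cite{spa92}, which moves along a random direction according to a finite difference. Classical bounds for such methods grow linearly with the number $d$ of parameters \cite{ns17}, yet SPSA fine-tunes models with billions of them \cite{mgn+23}. Deng, Li, Mahadevan and Song \cite{dlms23} looked for an explanation in the structure of the softmax unit. We use their loss, extended by frozen values and frozen logits. Write $\sm(z):=\langle\exp(z),{\bf 1}_n\rangle^{-1}\exp(z)$.

\begin{definition}[Softmax Attention Loss]\label{def:loss}
An example consists of a matrix $A\in\R^{n\times d}$ with rows of norm at most $1$, an offset $o\in\R^n$, a value matrix $V$ with $n$ columns of norm at most $1$, and a target $b$ with $\|b\|_2\le1$. For an arbitrary distribution over examples, let
\begin{align*}
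\ell(x):=0.5\,\|V\sm(Ax+o)-b\|_2^2\in[0,2],\qquad L(x):=\E[\ell(x)].
\end{align*}
Given a \emph{logit radius} $B$, we call $\wh x\in\R^d$ an \emph{$\epsilon$-minimizer} if $L(\wh x)\le\min_{\|x\|_2\le B}L(x)+\epsilon$.
\end{definition}

\begin{definition}[Forward Pass]\label{def:oracle}
A forward pass at $x$ with tolerance $\delta$ returns $L(x)+\nu+e$. The error $e\in[-\delta,\delta]$ is adversarial. The noise $\nu$ is drawn afresh from a law that depends only on $x$, with mean $0$ and variance at most $1$. The loss of a fresh minibatch of any size is an example.
\end{definition}

The setting of \cite{dlms23} has $V=I_n$, $o=0$, and data and parameters of norm at most $R$. After rescaling, this corresponds to $B=R^2$. That paper adds a regularizer large enough to make the objective strongly convex. Its bound on the number of forward passes contains the factor $\exp(O(B+\log n))\cdot d^{1.5}$, along with condition numbers. The dimension therefore remains. Moreover, the regularizer removes the main difficulty, since even a sigmoid unit under squared loss can have exponentially many local minima \cite{ahw95}. This leaves the following question.

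\begin{center}
\emph{How many forward passes does it take to minimize the softmax attention loss itself?}
\end{center}

\subsection{Our main result}

Throughout, $B\ge1$, $n\ge2$ and $0<\epsilon\le1/2$.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:upper_inf}
For every $d$ and every data distribution, an $\epsilon$-minimizer can be found from
\begin{align*}
\min\big\{\,n^{O(B^2)}\cdot\epsilon^{-O(B)},\ \ \epsilon^{-O(B^2)}\cdot\log n\,\big\}
\end{align*}
non-adaptive forward passes.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_inf}
Consider adaptive randomized algorithms that receive both $L(x)$ and $\nabla L(x)$ at each query.
\begin{itemize}
\item If $B\epsilon$ is below a small constant, they need $(B\epsilon)^{-\Omega(B)}$ queries, even for $n=2$ and exact real replies.
\item If $\epsilon$ is a small constant, they need $\exp(\Omega(B^2/\log^2B))$ queries, even for $n\le B^2$ and replies with $\mathrm{poly}(B)$ correct bits.
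\end{itemize}
\end{theorem}

A lower bound for $n$ tokens extends to more tokens, by splitting one token into copies with smaller offsets. So for fixed $n$ the complexity is $\epsilon^{-\Theta(B)}$ as $\epsilon\to0$. Global minimization of Lipschitz functions of $d$ variables costs $\epsilon^{-\Theta(d)}$. For attention, \emph{the logit radius takes the place of the dimension}. At constant error the complexity is $\exp(\wt\Theta(B^2))$. In both regimes, backpropagation and adaptivity together give at most a polynomial saving, up to the $\log^2B$ gap in the second exponent.

The same algorithm works at any fixed depth.

\begin{theorem}[Informal version of Theorem~\ref{thm:deep}]\label{thm:deep_inf}
Fix the depth, the number of heads and the norm bounds of a transformer with analytic activations, and train all of its query--key matrices. An $\epsilon$-minimizer can be found from $\mathrm{poly}(1/\epsilon)\cdot\log n$ non-adaptive forward passes, for every width and every data distribution.
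\end{theorem}

\paragraph{Scope.}
We count forward passes. After making them, the algorithm runs a search that does not touch the model or the data, but takes time exponential in $\mathrm{poly}(B/\epsilon)\log n$. Proposition~\ref{prop:np} shows that polynomial time is impossible unless $\mathsf{NP}\subseteq\mathsf{BPP}$, so these guarantees cannot hold for SPSA itself under that assumption. The output may lie outside the ball of radius $B$, which is necessary for any bound free of $d$ (Remark~\ref{rem:proper}). The lower bounds use nonzero offsets, and concern algorithms that query $L$ rather than individual examples.

\paragraph{Ideas.}
Some signed sum of $k=\mathrm{poly}(B/\epsilon)\log n$ Gaussian directions is nearly optimal. Trying all $2^k$ sums would be too expensive. Instead, we reweight one batch of Gaussian probes to estimate the \emph{smoothed} loss at all of them, and then extrapolate the smoothing variance to zero. Reweighting at variance $s$ costs $e^{O(B^2/s)}$, so we need to extrapolate from as large an $s$ as possible. The optimal exponent comes from a dimension-free maximum principle for the heat equation in complex time (Lemma~\ref{lem:sector}). For the lower bound, a minimum cannot be hidden behind a flat region, because exact values of an analytic loss reveal it from far away. We hide it under small Gaussian noise, and show by a power trick (Lemma~\ref{lem:power}) that this noise is enough.

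\subsection{Related work}

\paragraph{Attention Theory.}
Softmax regression was introduced in \cite{dls23}. The closest work to ours is its zero-th order version \cite{dlms23}. Both rely on a convexifying regularizer. Global convergence of gradient methods for attention is known in structured settings; see for example \cite{gsb26}. We know of no earlier dimension-free bound, polynomial in $1/\epsilon$, on the number of loss values needed for global minimization on arbitrary data.

\paragraph{Zero-th Order Optimization.}
Malladi et al.~\cite{mgn+23} and Yue et al.~\cite{yyfl23} replace $d$ by spectral quantities of the Hessian. Akiyama \cite{aki26} needs only a pointwise bound on its trace norm, and Peng, Tang and Jia \cite{ptj26} prove tight randomized bounds under a trace budget. For nonconvex losses these results concern stationary points, unless a Polyak--{\L}ojasiewicz inequality is assumed. Lower bounds for convex optimization from exact values appear in \cite{zzql26}.

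Several of our ingredients have precedents. Random subspaces are used in \cite{whz+16,lfly18}. Reweighting Gaussian queries to evaluate a smoothed function at unqueried points is used for parallel convex optimization in \cite{bjl+19,cjj+23}. Removing a smoothing bias by Richardson extrapolation is classical; see \cite{bac21}. Gaussian perturbations limit the information in exact replies in \cite{zwz+26}. Our power trick is related to Vyb\'iral's use of Schur products \cite{vyb20}, and our ridge representation of a Gaussian bump is in the spirit of \cite{owss20}.

\section{Preliminary}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:facts} collects facts about softmax and Gaussian vectors. Section~\ref{sec:extrap} introduces the extrapolation operator.

\subsection{Notations}\label{sec:notation}

The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line. We write $\ii=\sqrt{-1}$ and $\sigma(t)=1/(1+e^{-t})$. For complex vectors, $\|z\|_2$ is the Hermitian norm, $z^\top z'$ is bilinear, and $\Delta=\sum_j\partial_{z_j}^2$. For bounded $f$ on $\R^k$ and $\re s>0$, let
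\begin{align*}
P_sf(u):=(2\pi s)^{-k/2}\int_{\R^k}f(u+v)\exp(-\|v\|_2^2/(2s))\,dv,\qquad P_0f:=f.
\end{align*}
This is holomorphic in $s$. For real $s$ it equals $\E f(u+\sqrt s\,g)$ with $g\sim\N(0,I_k)$.

\subsection{Basic Facts}\label{sec:facts}

\begin{fact}\label{fac:sm}
Let $z,z'\in\CC^n$ satisfy $\|\im z\|_\infty,\|\im z'\|_\infty\le1$.
\begin{itemize}
\item Part 1. $\sm$ is holomorphic at $z$, and $\|\sm(z)\|_1\le2$.
\item Part 2. $\|\sm(z)-\sm(z')\|_1\le6\|z-z'\|_\infty$.
\item Part 3. If $z,z'$ are real, then $\|\sm(z)-\sm(z')\|_1\le2\sum_j\sm(z')_j\,|e^{z_j-z'_j}-1|$.
\end{itemize}
\end{fact}
\begin{proof}
Part 1 follows from $\re\sum_je^{z_j}\ge\cos(1)\sum_j|e^{z_j}|$. For Part 2, the Jacobian $\mathrm{diag}(p)-pp^\top$ at $p=\sm(z)$ has $\ell_\infty\to\ell_1$ norm at most $2+4$. For Part 3, let $p'=\sm(z')$ and $Z=\sum_jp'_je^{z_j-z_j'}$. Then $Zp_j=p'_je^{z_j-z'_j}$ and $\|p-p'\|_1\le|1-Z|+\|Zp-p'\|_1\le2\|Zp-p'\|_1$.
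\end{proof}

\begin{fact}[Gaussian concentration]\label{fac:gauss}
If $F$ is $1$-Lipschitz and $g$ is a standard Gaussian vector, then $\E e^{t(F(g)-\E F(g))}\le e^{t^2/2}$ and $\Pr[F(g)\ge\E F(g)+t]\le e^{-t^2/2}$ for all $t\ge0$.
\end{fact}

\subsection{Tools for Extrapolation}\label{sec:extrap}

\begin{definition}\label{def:extrap}
Given $s>0$ and an integer $m\ge1$, define for $l\in[m]$
\begin{align*}
s_l:=s(1+l/m),\qquad\alpha_l:=\prod_{j\ne l}\frac{s_j}{s_j-s_l},\qquad\text{and}\qquad\mathcal Ef:=\sum_{l=1}^m\alpha_lP_{s_l}f.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:lagrange}
We have
\begin{itemize}
\item Part 1. $\sum_l\alpha_l\Phi(s_l)=\Phi(0)$ for every polynomial $\Phi$ of degree less than $m$, and $\sum_l|\alpha_l|\le11^m$.
\item Part 2. If $\Psi(t):=(\Phi(t)-\Phi(0))/t$ is smooth on $[s,2s]$, then
\begin{align*}
\Big|\sum_l\alpha_l\Phi(s_l)-\Phi(0)\Big|\le\max_{t\in[s,2s]}\frac{t^m|\Psi^{(m-1)}(t)|}{(m-1)!}.
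\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} The identity is Lagrange interpolation. Also $|\alpha_l|\le\frac{(2m)^{m-1}}{(l-1)!(m-l)!}$, and these bounds sum to $4^{m-1}m^m/m!\le11^m$.

{\bf Proof of Part 2.} Let $\bar s=\sum_l\lambda_ls_l$, with $\lambda$ uniform on the simplex. Then
\begin{align*}
\sum_l\alpha_ls_l\Psi(s_l)=(-1)^{m-1}\Psi[s_1,\dots,s_m]\prod_ls_l=\frac{(-1)^{m-1}}{(m-1)!}\E[\Psi^{(m-1)}(\bar s)]\prod_ls_l,
\end{align*}
where the first step is the definition of a divided difference, and the second step is the Hermite--Genocchi formula. The left side is the error to be bounded, because $\sum_l\alpha_l=1$. The same identity for the function $1/t$ gives $\E[\bar s^{-m}]\prod_ls_l=1$. Combining the two proves the claim.
\end{proof}

\section{Analysis for Softmax Function}

In this section $f(u)=0.5\|V\sm(Au+o)-b\|_2^2$ is the loss of one example on $\R^k$, except that the rows $a_i$ of $A$ may have norm up to $2$. By Fact~\ref{fac:sm}, $f$ extends to a bounded holomorphic function on the tube
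\begin{align*}
\mathcal T:=\{x+\ii y\in\CC^k:\ \|Ay\|_\infty<1\}.
\end{align*}
Section~\ref{sec:lap} bounds its iterated Laplacians. Section~\ref{sec:sector} controls the heat flow at complex times. Section~\ref{sec:bias} combines the two to bound $\mathcal Ef-f$. No bound depends on $k$.

\subsection{Bounds for Iterated Laplacians}\label{sec:lap}

\begin{lemma}\label{lem:lap}
For every integer $J\ge1$ and every $z\in\mathcal T$, we have $|(\Delta/2)^Jf(z)|\le(CJ^2)^J$.
\end{lemma}
\begin{proof}
Let $g\sim\N(0,I_k)$, and let $f_{2J}(g)$ be the coefficient of $\zeta^{2J}$ in $f(z+\zeta g)$. Wick's formula gives $(\Delta/2)^Jf(z)=J!\,\E f_{2J}(g)$. Let $p=\sm(Az+o)$ and $w=Ag$. Then
\begin{align*}
\sm(A(z+\zeta g)+o)_i=\frac{p_ie^{\zeta w_i}}{1+\sum_jp_j(e^{\zeta w_j}-1)}.
\end{align*}
Define $\eta\ge0$ by $\eta^{2J}=\sum_i|p_i|w_i^{2J}/\|p\|_1$. By Jensen's inequality and $\|p\|_1\le2$, we have $\sum_i|p_i||w_i|^j\le2\eta^j$ for $j\le2J$. Hence, up to order $2J$, the $\ell_1$ norms of the Taylor coefficients of the vector above are at most the coefficients of $2e^{\eta\zeta}/(3-2e^{\eta\zeta})$. Up to the same order, the coefficients of $f(z+\zeta g)$ are therefore dominated by those of
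\begin{align*}
0.5\Big(1+\frac{2e^{\eta\zeta}}{3-2e^{\eta\zeta}}\Big)^2.
\end{align*}
This series has nonnegative coefficients and is at most $25$ when $\eta\zeta=1/4$. Thus $|f_{2J}(g)|\le25(4\eta)^{2J}$. Finally $p$ does not depend on $g$, so $\E\eta^{2J}\le(8J)^J$.
\end{proof}

\subsection{Heat Flow at Complex Times}\label{sec:sector}

On bounded functions, $P_s$ has norm $(\cos\arg s)^{-k/2}$. Holomorphy on $\mathcal T$ removes this dependence on $k$.

\begin{lemma}\label{lem:sector}
Suppose that
\begin{itemize}
\item $h$ is holomorphic on $\mathcal T$ and $|h|\le M$ there;
\item $\gamma\ge1$, $\cos(\arg s)\ge1/\gamma$ and $0<|s|\le1/(128\log(2n))$.
\end{itemize}
Then $|P_sh(x)|\le2^\gamma M$ for all $x\in\R^k$.
\end{lemma}
\begin{proof}
Let $\theta=\arg s$ and $\beta=8\log(2n)$. Define
\begin{align*}
q(y):=\frac1\beta\log\sum_{i=1}^n2\cosh(\beta a_i^\top y)+\frac{\|y\|_2^2}{k},\qquad\rho(t,y):=\frac12-q(y)-2\beta t.
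\end{align*}
Then $q(y)\ge\|Ay\|_\infty+\|y\|_2^2/k$, $q(0)=1/8$, and $0\le\Delta q\le4\beta+2\le5\beta$.

For $\eta>0$, let $h_\eta(z)=h(z)e^{-\eta z^\top z}$ and, for $z=x+\ii y\in\mathcal T$ and $t\ge0$,
\begin{align*}
U(t,z):=(2\pi e^{\ii\theta})^{-k/2}\int_{\R^k}h_\eta(z+\sqrt t\,v)\exp(-e^{-\ii\theta}\|v\|_2^2/2)\,dv.
\end{align*}
This function is continuous, holomorphic in $z$, and equal to $h_\eta$ at $t=0$. For $t>0$ it solves $\partial_tU=\frac12e^{\ii\theta}\Delta U$. On the set $\{t\ge0,\rho\ge0\}$, the pair $(t,y)$ ranges over a compact set, and $U\to0$ uniformly as $\|x\|_2\to\infty$. So $|U|\rho^\gamma$ attains its maximum on this set.

Suppose the maximum is positive and is attained at a point with $t>0$. This point is interior. Near it, let $F=\log U$, so that $\re F+\gamma\log\rho$ has a local maximum. The first-order conditions and the Cauchy--Riemann equations give
\begin{align}\label{eq:first}
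\partial_t\re F=2\gamma\beta/\rho,\qquad\nabla_zF=\nabla_x\re F-\ii\nabla_y\re F=-\ii\gamma\nabla q/\rho.
\end{align}
Now take second derivatives along the real lines $\lambda\mapsto z+\lambda e^{\ii\theta/2}e_j$ and sum over $j$. Using $\sin^2(\theta/2)\le1/2$, we get
\begin{align}\label{eq:second}
\re(e^{\ii\theta}\Delta F)\le-\gamma\sin^2(\theta/2)\,\Delta_y\log\rho\le\frac\gamma2\Big(\frac{5\beta}{\rho}+\frac{\|\nabla q\|_2^2}{\rho^2}\Big).
\end{align}
Therefore
\begin{align*}
\partial_t\re F
&=\frac12\re\big(e^{\ii\theta}(\Delta F+\nabla_zF^\top\nabla_zF)\big)\\
&\le\frac{5\gamma\beta}{4\rho}+\frac12\Big(\frac\gamma2-\gamma^2\cos\theta\Big)\frac{\|\nabla q\|_2^2}{\rho^2}\\
&\le\frac{5\gamma\beta}{4\rho},
\end{align*}
where the first step is the heat equation, the second step uses Eqs.~\eqref{eq:first} and \eqref{eq:second}, and the last step uses $\gamma\cos\theta\ge1$. This contradicts Eq.~\eqref{eq:first}.

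So the maximum is attained at $t=0$, and it is at most $2^{-\gamma}Me^{\eta k/2}$. At $t=|s|$ and $y=0$ we have $\rho\ge1/4$ and $U=P_sh_\eta(x)$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\subsection{Removing the Smoothing}\label{sec:bias}

\begin{lemma}\label{lem:bias}
Let
\begin{align}\label{eq:Lambda}
\Lambda:=\min\{B\log(1/\epsilon)+B^2\log n,\ \ B^2\log(1/\epsilon)\}.
\end{align}
There are $m$ and $s$, depending only on $B,n,\epsilon$, such that $m+B^2/s\le C\Lambda$ and $|\mathcal Ef(u)-f(u)|\le\epsilon/16$ for all $u\in\R^k$.
\end{lemma}
\begin{proof}
Apply Part 2 of Lemma~\ref{lem:lagrange} to $\Phi(t)=P_tf(u)$. Since $\Psi(t)=\int_0^1\Phi'(\lambda t)\,d\lambda$, for $\re t>0$ and $J\ge1$ we have
\begin{align}\label{eq:Psi}
\Psi^{(J-1)}(t)=\int_0^1\lambda^{J-1}P_{\lambda t}(\Delta/2)^Jf(u)\,d\lambda.
\end{align}
We give one choice of $(m,s)$ for each term of $\Lambda$.

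{\bf The second term.} By Eq.~\eqref{eq:Psi} with $J=m$ and Lemma~\ref{lem:lap}, the error is at most $(2s)^m(Cm^2)^m/m!\le(Csm)^m$. Take $m=\lceil C\log(1/\epsilon)\rceil$ and $s=c/m$.

{\bf The first term.} Suppose $2\le J\le m/2$ and $4s\le1/(128\log(2n))$. By Eq.~\eqref{eq:Psi}, Lemma~\ref{lem:lap}, and Lemma~\ref{lem:sector} with $\gamma=J$, we have $|\Psi^{(J-1)}|\le(CJ^2)^J$ on the sector
\begin{align*}
\{z:\ 0<|z|\le4s,\ \cos(\arg z)\ge1/J\}.
\end{align*}
For $t\in[s,2s]$, this sector contains the closed disc with center $t$ and radius $t\sqrt{1-J^{-2}}$. Thus, for an absolute constant $C_1\ge1$,
\begin{align*}
\frac{t^m|\Psi^{(m-1)}(t)|}{(m-1)!}
\le\frac{(m-J)!}{(m-1)!}\cdot\frac{t^J(CJ^2)^J}{(1-J^{-2})^{m/2}}
\le m\,e^{m/J^2}\Big(\frac{C_1sJ^2}{m}\Big)^J,
\end{align*}
where the first step is Cauchy's estimate for $m-J$ further derivatives, and the second step uses $(m-J)!/(m-1)!\le(2/m)^{J-1}$. Take
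\begin{align*}
J=\lceil C(\log(1/\epsilon)+B\log n)\rceil,\qquad s=B/J,\qquad m=\lceil3C_1BJ\rceil.
\end{align*}
For large $C$ both suppositions hold, and $m\le4C_1J^2$. The error is then at most $4C_1J^2e^{4C_1}3^{-J}\le\epsilon/16$, and $m+B^2/s=O(BJ)$.
\end{proof}

\section{Loss Analysis for Gaussian Probing}

Here $L:\R^d\to[0,2]$ is any continuous function. Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:cand} finds a candidate that resembles a given minimizer. Section~\ref{sec:est} reduces correctness to two conditions on $L$.

\subsection{The Algorithm}\label{sec:alg}

\begin{definition}[Gaussian Probing]\label{def:alg}
Given $k,m,s$, let $T:=\lceil C\epsilon^{-2}121^me^{4B^2/s}\rceil$ and
\begin{align*}
\mathcal U:=\Big\{\frac{2Bj}{k}\cdot\frac{\xi}{\sqrt k}:\ j\in[k],\ \xi\in\{\pm1\}^k\Big\}.
\end{align*}
\begin{itemize}
\item Step 1. Draw $G\in\R^{d\times k}$ with independent $\N(0,1/k)$ entries.
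\item Step 2. For $l\in[m]$ and $t\in[T]$, draw $v_{lt}\sim\N(0,s_lI_k)$, and let $Y_{lt}$ be the result of a forward pass at $Gv_{lt}$. Define
\begin{align*}
\wh f(u):=\sum_{l=1}^m\frac{\alpha_l}{T}\sum_{t=1}^TY_{lt}\exp\Big(\frac{u^\top v_{lt}-\|u\|_2^2/2}{s_l}\Big).
\end{align*}
\item Step 3. Run Step 2 independently $\lceil Ck\rceil$ times with the same $G$. Output $G\wh u$, where $\wh u$ minimizes the median of these estimates over $\mathcal U$.
\end{itemize}
\end{definition}

Note that $|\mathcal U|\le k2^k\le3^k$, and that $\|u\|_2\le2B$ on $\mathcal U$. No query depends on an earlier reply.

\subsection{A Good Candidate}\label{sec:cand}

\begin{lemma}\label{lem:cand}
Let $\|x^*\|_2\le B$, and let $S\ne\{0\}$ be a subspace containing $x^*$. There are a number $\lambda\le2B$ and a point $u^*=u^*(G)\in\mathcal U$ such that
\begin{align*}
Gu^*=x^*+y+\lambda g/\sqrt k,
\end{align*}
where $y\in S$, $\E\|y\|_2^2\le CB^2\dim(S)/k$, and $g$ is a standard Gaussian vector on $S^\perp$ independent of $y$.
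\end{lemma}
\begin{proof}
Write $x^*=\|x^*\|_2\,e$ for a unit vector $e\in S$, and let $\xi=\mathrm{sign}(G^\top e)$. The component of $G\xi/\sqrt k$ along $e$ is the average of $k$ independent copies of $|\N(0,1)|$. It has mean $\sqrt{2/\pi}$ and variance at most $1/k$. The component in $e^\perp$ is independent of it and has law $\N(0,I/k)$ on $e^\perp$. Choose $\lambda=2Bj/k$ within $2B/k$ of $\sqrt{\pi/2}\,\|x^*\|_2$, and set $u^*=\lambda\xi/\sqrt k$. Splitting $Gu^*-x^*$ along $S$ and $S^\perp$ gives the claim.
\end{proof}

\subsection{Estimating All Candidates at Once}\label{sec:est}

\begin{lemma}\label{lem:reduction}
Let $f_G(u):=L(Gu)$. Suppose that each of the following holds with probability at least $0.99$ over $G$:
\begin{itemize}
\item {\rm(A)} $\min_{u\in\mathcal U}f_G(u)\le\min_{\|x\|_2\le B}L(x)+\epsilon/2$.
\item {\rm(B)} $|\mathcal Ef_G(u)-f_G(u)|\le\epsilon/8$ for all $u\in\mathcal U$.
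\end{itemize}
If $\delta\le c\epsilon11^{-m}$, then Gaussian probing returns an $\epsilon$-minimizer with probability at least $0.9$. It uses $k\epsilon^{-2}\exp(O(m+B^2/s))$ forward passes.
\end{lemma}
\begin{proof}
Fix $G$ and $u\in\mathcal U$. The exponential weight $w$ in Step 2 is the density of $\N(u,s_lI)$ with respect to $\N(0,s_lI)$. Hence
\begin{align*}
\E[w]=1,\qquad\E[w^2]=e^{\|u\|_2^2/s_l}\le e^{4B^2/s},\qquad\E[w\,f_G(v_{lt})]=P_{s_l}f_G(u).
\end{align*}
Bound $|\wh f(u)-\mathcal Ef_G(u)|$ by its value without adversarial errors, plus $\delta\sum_l|\alpha_l|\bar w_l$, where $\bar w_l$ is the average weight at node $l$. These bounds do not depend on the adversary, and are independent across the runs. Each has expectation at most
\begin{align*}
11^m\big((5e^{4B^2/s}/T)^{1/2}+\delta\big)\le\epsilon/80,
\end{align*}
so it is at most $\epsilon/8$ with probability at least $0.9$. By Hoeffding's inequality and a union bound over $\mathcal U$, with probability $0.99$ every median is within $\epsilon/8$ of $\mathcal Ef_G(u)$. By (B), it is then within $\epsilon/4$ of $f_G(u)$. So $f_G(\wh u)\le\min_{\mathcal U}f_G+\epsilon/2$, and (A) finishes the proof.
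\end{proof}

\section{Convergence Analysis}

We verify conditions (A) and (B) for one head in Section~\ref{sec:one}. Section~\ref{sec:model} defines deep transformers, Section~\ref{sec:surrogate} approximates their smoothed loss by a holomorphic function, and Section~\ref{sec:deep} concludes.

\subsection{Global Optimality for One Head}\label{sec:one}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper_inf}]\label{thm:upper}
Let $L$ be as in Definition~\ref{def:loss}, and let $\Lambda$ be as in Eq.~\eqref{eq:Lambda}. With parameters depending only on $B,n,\epsilon$, Gaussian probing returns an $\epsilon$-minimizer with probability at least $0.9$, using at most $e^{C\Lambda}\log n$ forward passes of tolerance $e^{-C\Lambda}$.
\end{theorem}
\begin{proof}
Take $m,s$ from Lemma~\ref{lem:bias}, and $k=\lceil C(m+B^2\epsilon^{-2}\log n)\rceil$.

{\bf Condition (A).} Apply Lemma~\ref{lem:cand} to a minimizer $x^*$ on the ball, with $\dim S=1$. By Part 2 of Fact~\ref{fac:sm} and the bound on the expected maximum of $n$ Gaussians,
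\begin{align*}
\E|L(Gu^*)-L(x^*)|\le C\E\|A(Gu^*-x^*)\|_\infty\le CB\sqrt{\log(n)/k}\le\epsilon/200.
\end{align*}
Markov's inequality gives (A).

{\bf Condition (B).} Call an example bad if some row of $AG$ has norm above $2$. By Fact~\ref{fac:gauss}, each example is bad with probability at most $ne^{-k/2}$. So with probability $0.99$ the bad examples have mass at most $100ne^{-k/2}$. They then contribute at most $2(1+11^m)\cdot100ne^{-k/2}\le\epsilon/16$ to $|\mathcal Ef_G-f_G|$. The other examples contribute at most $\epsilon/16$, by Lemma~\ref{lem:bias}.

Lemma~\ref{lem:reduction} now applies, and $k\epsilon^{-2}\le e^{C\Lambda}\log n$.
\end{proof}

\subsection{Deep Transformers}\label{sec:model}

Let $\mathbb B$ be the unit ball of $\R^{d_0}$, and let $K\ge1$. A map on a convex real domain is \emph{$K$-regular} if it extends holomorphically, with norm at most $K$, to all complex points within distance $1/K$ of the domain. By Cauchy's estimate, it is $K^2$-Lipschitz on the domain.

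\begin{definition}[Transformer Loss]\label{def:deep}
A transformer with depth $D$ and $H$ heads has frozen matrices $W_{ta}$ of spectral norm at most $K$ and frozen $K$-regular maps $\Gamma_t:\mathbb B^{H+1}\to\mathbb B$, for $t\in[D]$ and $a\in[H]$. Its trainable parameter is $x=(X_{ta})$, with $X_{ta}\in\R^{d_0\times d_0}$ and $\|x\|_2^2=\sum_{t,a}\|X_{ta}\|_F^2$.

An example consists of tokens $h_1^0,\dots,h_n^0\in\mathbb B$, offsets $o_{tai}\in(\R\cup\{-\infty\})^n$ that each have a finite entry, and $K$-regular readouts $\Theta_i:\mathbb B\to[0,2]$. Writing $h=h^{t-1}$, layer $t$ computes
\begin{align*}
z_{aij}=h_i^\top(W_{ta}+X_{ta})h_j,\qquad y_{ai}=\sum_j\sm(z_{ai\cdot}+o_{tai})_j\,h_j,\qquad h_i^t=\Gamma_t(h_i,y_{1i},\dots,y_{Hi}).
\end{align*}
Let $\ell(x)=\frac1n\sum_i\Theta_i(h_i^D)$ and $L(x)=\E[\ell(x)]$, for an arbitrary distribution over examples.
\end{definition}

The offsets cover causal masks and positional biases. The map $\Gamma_t$ may be a fixed composition of norm-bounded affine maps, residual connections, and entrywise $\tanh$, GELU or SiLU, followed by the normalization $h\mapsto h/\sqrt{1+h^\top h}$. Then $K$ does not depend on the width, because these activations vanish at $0$ and are Lipschitz on the strip $|\im z|\le1$.

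For the rest of this section, constants may depend on $D,H,K,B$, and on nothing else.

\subsection{A Holomorphic Surrogate}\label{sec:surrogate}

The random matrices that we add to the weights have spectral norms that grow with the width. They are harmless because the input of each layer is independent of that layer's block of $G$. The next lemma expresses this with a failure probability small enough for a union bound over $\mathcal U$.

\begin{lemma}\label{lem:block}
Suppose that
\begin{itemize}
\item $G'\in\R^{d'\times k}$ has independent $\N(0,1/k)$ entries, $u\in\R^k$, and $1\le p\le k$;
\item on a separate probability space we have $g\sim\N(0,I_k)$, $\zeta\in\CC$ with $|\zeta|\le r$, and a bounded $Y\in\CC^{d'}$, with any joint law. Let $\|\cdot\|_{L^p}$ refer to this space.
\end{itemize}
Then with probability at least $1-e^{-8k}$ over $G'$,
\begin{align*}
\|Y^\top G'(u+\zeta g)\|_{L^p}\le C(\|u\|_2+r\sqrt p)\,\|Y\|_{L^{2p}}.
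\end{align*}
\end{lemma}
\begin{proof}
The left side is a seminorm $F(G')$. For a fixed matrix $M$ we have $\|Mg\|_{L^{2p}}\le\sqrt{2p}\,\|M\|_F$. By H\"older's inequality, $F$ is therefore Lipschitz in the Frobenius norm with constant $(\|u\|_2+r\sqrt{2p})\|Y\|_{L^{2p}}$. Moreover,
\begin{align*}
\E F\le(\E F^p)^{1/p}\le C\sqrt{p/k}\;\big\|\,\|Y\|_2(\|u\|_2+r\|g\|_2)\big\|_{L^p}\le C(\|u\|_2+r\sqrt p)\|Y\|_{L^{2p}},
\end{align*}
where the second step integrates over $G'$ first, and the last step uses $\|g\|_{L^{2p}}\le C\sqrt k$ for $p\le k$. Now apply Fact~\ref{fac:gauss} with $t=4\sqrt k$.
\end{proof}

\begin{lemma}\label{lem:surrogate}
Suppose that
\begin{itemize}
\item $1\le p\le k$, $k\ge C\log n$ and $r=c/\sqrt p$;
\item we fix an example, a point $u\in\mathcal U$, and a set $\mathcal Z\subset[-r,r]$ with $|\mathcal Z|\le k$.
\end{itemize}
With probability at least $1-e^{-4k}$ over $G$, there is a holomorphic function $F$ on $\{|\zeta|\le r\}$ with $|F|\le K$ and
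\begin{align*}
\big|\E_{g\sim\N(0,I_k)}[\ell(G(u+\zeta g))]-F(\zeta)\big|\le Ce^{-cp}\qquad\text{for all }\zeta\in\mathcal Z.
\end{align*}
\end{lemma}
\begin{proof}
Let $h_i^t(g,\zeta)$ be the tokens at parameter $G(u+\zeta g)$. Let $r_t=c_0^t/\sqrt p$ for a small constant $c_0$. We construct surrogate tokens $\wt h_i^t(g,\zeta)$, starting from $\wt h^0=h^0$, with the following properties. They depend on $G$ only through the blocks of layers $1,\dots,t$. For every $g$, they are holomorphic with norm at most $K$ on $|\zeta|\le r_t$, and lie in $\mathbb B$ for real $\zeta$. We track the error
\begin{align*}
e_t:=\max_{i\in[n],\,\zeta\in\mathcal Z}\E_g\|h_i^t-\wt h_i^t\|_2\le2.
\end{align*}
Consider layer $t$, and condition on the blocks of earlier layers. Write $h=h^{t-1}$ and $\wt h=\wt h^{t-1}$. Let $X_a$ be the $(t,a)$ block of $G(u+\zeta g)$. Below we assume that each use of Lemma~\ref{lem:block} succeeds.

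{\bf Construction.} Let $M_{aij}(g)$ be the mean of $|\wt h_i^\top X_a\wt h_j|$ over the circle $|\zeta|=r_{t-1}$. Apply Lemma~\ref{lem:block} with $\zeta$ uniform on this circle and $Y=\mathrm{vec}(\wt h_i\wt h_j^\top)$. It gives $\|M_{aij}\|_{L^p}\le C_1$ for a constant $C_1$. So the indicator $I_{aij}:={\bf 1}[M_{aij}\le eC_1]$ vanishes with probability at most $e^{-p}$ over $g$. Define
\begin{align*}
\wt z_{aij}:=\wt h_i^\top W_{ta}\wt h_j+I_{aij}\,\wt h_i^\top X_a\wt h_j.
\end{align*}
This is holomorphic in $\zeta$. By Cauchy's formula, $|\wt z_{aij}|\le C_2:=K^3+2eC_1$ on $|\zeta|\le r_{t-1}/2$. Hence on $|\zeta|\le r_t$, both $\wt z_{aij}$ and $\wt h_j$ stay within $Cc_0$ of their real values at $\zeta=0$.

Compute $\wt y_{ai}$ and $\wt h_i^t$ from $\wt z$ and $\wt h$ as in Definition~\ref{def:deep}. By Fact~\ref{fac:sm}, the argument of $\Gamma_t$ stays within $Cc_0<1/K$ of $\mathbb B^{H+1}$ if $c_0$ is small. So $\wt h^t$ has the required properties.

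{\bf Error.} Fix $a$, $i$ and $\zeta\in\mathcal Z$, and let $\delta_j=z_{aij}-\wt z_{aij}$. When $I_{aij}=1$, we have $\delta_j=\langle W_{ta}+X_a,Y\rangle$ with $Y=h_ih_j^\top-\wt h_i\wt h_j^\top$. The $W_{ta}$ term has expected absolute value at most $2Ke_{t-1}$. Also $\E_g\|Y\|_F^2\le4e_{t-1}$. So Lemma~\ref{lem:block} with exponent $1$ gives
\begin{align}\label{eq:small}
\E_g\min\{1,|\delta_j|\}\le e^{-p}+C\sqrt{e_{t-1}}.
\end{align}
Next let $w_j=h_i^\top X_ah_j$. Lemma~\ref{lem:block} gives $\|w_j\|_{L^q}\le C_3\sqrt q$ for all $q\in[k]$. Hence the event $\Omega=\{\max_j|w_j|\le eC_3\sqrt k\}$ fails with probability at most $ne^{-k}\le e^{-p/2}$. Also $\|w_j{\bf 1}_\Omega\|_{L^q}\le eC_3\sqrt q$ for every integer $q\ge1$, so $w_j{\bf 1}_\Omega$ is sub-Gaussian. Since $|\delta_j|\le K+C_2+|w_j|$, we get
\begin{align}\label{eq:expmom}
\E_g[e^{2|\delta_j|}{\bf 1}_\Omega]\le C.
\end{align}
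Let $\pi$ and $\wt\pi$ be the true and surrogate attention weights of head $a$ at token $i$. Then $\wt\pi_j\le e^{2C_2}\sm(o_{tai})_j$, and the right side does not depend on $g$. Thus
\begin{align*}
\E_g\|\pi-\wt\pi\|_1
&\le2e^{-p/2}+C\sum_j\sm(o_{tai})_j\,\E_g\big[e^{|\delta_j|}\min\{1,|\delta_j|\}{\bf 1}_\Omega\big]\\
&\le C(e^{-p/2}+e_{t-1}^{1/4}),
\end{align*}
where the first step uses Part 3 of Fact~\ref{fac:sm}, and the second step uses Cauchy--Schwarz with Eqs.~\eqref{eq:small} and \eqref{eq:expmom}. As $\Gamma_t$ is Lipschitz, $e_t\le C(e^{-p/2}+e_{t-1}^{1/4})$. Starting from $e_0=0$, we obtain $e_D\le C\exp(-p/4^D)$.

Take $r=c_0r_D$ and $F(\zeta)=\E_g\frac1n\sum_i\Theta_i(\wt h_i^D)$. The regularity of $\Theta_i$ gives the stated properties. We used Lemma~\ref{lem:block} at most $3DHn^2k^2\le e^{4k}$ times, which gives the stated probability.
\end{proof}

\subsection{Global Optimality for Deep Transformers}\label{sec:deep}

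\begin{theorem}[Formal version of Theorem~\ref{thm:deep_inf}]\label{thm:deep}
Let $L$ be as in Definition~\ref{def:deep}. There is $C=C(D,H,K,B)$ such that Gaussian probing returns an $\epsilon$-minimizer with probability at least $0.9$, using at most $\epsilon^{-C}\log n$ forward passes of tolerance $\epsilon^C$.
\end{theorem}
\begin{proof}
Choose $m=\lceil C\log(1/\epsilon)\rceil$, then $p=\lceil Cm\rceil$, then $k=\lceil C\epsilon^{-2}\log n\rceil$, with successively larger constants. Let $s=r^2/60$, with $r$ from Lemma~\ref{lem:surrogate}.

{\bf Condition (A).} Let $x^*=(X_{ta}^*)$ be a minimizer on the ball. In each block choose a line containing $X^*_{ta}$, and let $S$ be the sum of these lines. In Lemma~\ref{lem:cand}, the blocks $g_{ta}$ of $g$ are then independent of each other and of $y$. Let $E_t$ be the largest distance between corresponding tokens after layer $t$, at the parameters $Gu^*$ and $x^*$. The logits of layer $t$ differ by at most
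\begin{align*}
2(K+B)E_{t-1}+\|y\|_2+\frac{2B}{\sqrt k}\max_{a,i,j}|h_i^\top g_{ta}h_j|,
\end{align*}
where $h$ is the input of layer $t$ at parameter $Gu^*$. This input is independent of $g_{ta}$, so the maximum has expectation at most $C\sqrt{\log n}$. Hence $\E E_t\le C(\E E_{t-1}+\sqrt{\log(n)/k})$. It follows that $\E|L(Gu^*)-L(x^*)|\le\epsilon/200$, which gives (A).

{\bf Condition (B).} Fix an example and $u\in\mathcal U$, and let $f(v)=\ell(Gv)$. Suppose the conclusion of Lemma~\ref{lem:surrogate} holds for $\mathcal Z=\{0,\pm\sqrt{s_1},\dots,\pm\sqrt{s_m}\}$. The expectation in that lemma is $P_{\zeta^2}f(u)$, which is even in $\zeta$. So we may replace $F$ by its even part $\sum_jF_j\zeta^{2j}$, where $|F_j|\le Kr^{-2j}$. Since $s_l\le r^2/30$, the terms with $j\ge m$ sum to at most $2K\cdot30^{-m}$ on $\mathcal Z$. Part 1 of Lemma~\ref{lem:lagrange} gives
\begin{align*}
|\mathcal Ef(u)-f(u)|\le(1+11^m)(2K\cdot30^{-m}+Ce^{-cp})\le\epsilon/16.
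\end{align*}
Now sum over $u\in\mathcal U$ the mass of the examples for which Lemma~\ref{lem:surrogate} fails. This sum has expectation at most $3^ke^{-4k}$, so it is at most $100e^{-2k}$ with probability $0.99$. For each $u$, these examples then contribute at most $2(1+11^m)\cdot100e^{-2k}\le\epsilon/16$. This gives (B).

Lemma~\ref{lem:reduction} applies with $m+B^2/s=O(\log(1/\epsilon))$.
\end{proof}

\section{Lower Bounds}

Constants are absolute again. Section~\ref{sec:synth} realizes prescribed functions exactly as softmax losses. Section~\ref{sec:power} limits what exact queries reveal about a Gaussian bump. Section~\ref{sec:query} proves the query lower bounds, and Section~\ref{sec:np} treats running time.

\subsection{Constructing Losses}\label{sec:synth}

Let $\kappa_\tau(\xi)=\tau/(\pi(\tau^2+\xi^2))$ be the Cauchy density of scale $\tau$.

\begin{lemma}\label{lem:synth}
Let $\tau\ge2$ and $|\mu|\le\kappa_\tau/2$. There is a random pair $(\xi,y)\in\R\times\{0,1\}$ such that, for all $t\in\R$,
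\begin{align*}
\E(\sigma(t-\xi)-y)^2=\frac12-\int_\R\Big(\sigma(t-\xi)-\frac12\Big)\mu(\xi)\,d\xi.
\end{align*}
\end{lemma}
\begin{proof}
Since $|\kappa_\tau'|\le\kappa_\tau/2$, the function $\beta=(\mu-\kappa_\tau')/\kappa_\tau$ takes values in $[-1,1]$. Draw $\xi\sim\kappa_\tau$, and let $y=1$ with probability $(1+\beta(\xi))/2$. Given $\xi$, the expected loss is
\begin{align*}
\tfrac12-\sigma'(t-\xi)-\beta(\xi)\big(\sigma(t-\xi)-\tfrac12\big).
\end{align*}
Integration by parts gives $\int\sigma'(t-\xi)\kappa_\tau\,d\xi=\int(\sigma(t-\xi)-\frac12)\kappa_\tau'\,d\xi$, and $\kappa_\tau'+\beta\kappa_\tau=\mu$.
\end{proof}

\begin{definition}\label{def:bumps}
For $d\ge8$, let $r=B/\sqrt d$, $\mathcal V=\{\pm r\}^d$ and $\mathcal W=\{jr/8:\ j=-8,\dots,8\}^d$. For $v\in\mathcal V$ and $u\in\mathcal W$, let
\begin{align*}
\varphi_v(x)=\exp(-\|x-v\|_2^2/r^2),\qquad\psi_u(x)=\exp(-16\|x-u\|_2^2/r^2).
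\end{align*}
\end{definition}

\begin{lemma}\label{lem:bumps}
There is an absolute constant $C_0$ such that the following holds with $M=C_0Be^{C_0d/B}$. For every $z\in\R^{\mathcal W}$ with $\|z\|_1\le2$, the function
\begin{align*}
L_z(x):=\frac12-\frac1{4M}\sum_{u\in\mathcal W}z_u\psi_u(x),\qquad x\in\R^d,
\end{align*}
is a loss as in Definition~\ref{def:loss}, with $n=2$ and $V=I_2$.
\end{lemma}
\begin{proof}
Write a standard Gaussian vector in $\R^d$ as $\chi\theta$, where $\chi$ is its length and $\theta$ is uniform on the sphere. Let $a=\sqrt{32d}/B$ and $\omega=a\chi$. Then $\psi_u(x)=\E\cos(\omega\,\theta^\top(x-u))$. Define
\begin{align*}
\mu(\xi):=-\frac1\pi\E[\sinh(\pi\omega)\sin(\omega\xi)].
\end{align*}

{\bf Size of $\mu$.} By Fact~\ref{fac:gauss}, $\E e^{2\pi\omega}\le\exp(2\pi a\sqrt d+2\pi^2a^2)\le e^{Cd/B}$. Hence $|\mu|\le e^{Cd/B}$. The density $p(\omega)\propto\omega^{d-1}e^{-\omega^2/(2a^2)}$ satisfies $|p^{(j)}|\le((d/\chi+\chi)/a)^jp$ for $j=1,2$. Therefore
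\begin{align*}
\xi^2|\mu(\xi)|\le\int_0^\infty|(\sinh(\pi\omega)p(\omega))''|\,d\omega\le\E\big[e^{\pi\omega}(\pi+(d/\chi+\chi)/a)^2\big]\le CB^2e^{Cd/B},
\end{align*}
where the first step integrates by parts twice, and the last step uses Cauchy--Schwarz with $\E\chi^4=d(d+2)$ and $\E\chi^{-4}=1/((d-2)(d-4))$. The two bounds show that, for a suitable $C_0$,
\begin{align}\label{eq:mu}
|\mu(\xi-t)|\le M\kappa_{2B}(\xi)\qquad\text{whenever }|t|\le B.
\end{align}

{\bf Representation.} We claim that
\begin{align*}
\int_\R\big(\sigma(t-\xi)-\tfrac12\big)\mu(\xi)\,d\xi=\E\cos(\omega t).
\end{align*}
The logistic density $\sigma'$ has characteristic function $\pi\omega/\sinh(\pi\omega)$, so both sides have derivative $-\E[\omega\sin(\omega t)]$. Both sides vanish as $t\to\infty$: the left because $\mu$ is odd and integrable, and the right by the Riemann--Lebesgue lemma. This proves the claim.

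Now draw $\theta$ uniformly from the sphere. Given $\theta$, draw $(\xi,y)$ from Lemma~\ref{lem:synth}, applied with $\tau=2B$ to the function $\frac1{4M}\sum_uz_u\mu(\xi-\theta^\top u)$. Eq.~\eqref{eq:mu} permits this, since $\|u\|_2\le B$. Use the example with rows $\theta^\top$ and $0$, offset $(-\xi,0)$ and target $(y,1-y)$. Its loss is $(\sigma(\theta^\top x-\xi)-y)^2$, whose expectation is $L_z(x)$.
\end{proof}

\subsection{The Power Trick}\label{sec:power}

Fix points $x_1,\dots,x_Q\in\R^d$. Let $\Pi$ be the orthogonal projection of $\R^{\mathcal W}$ onto the span of the vectors $(\psi_u(x_t))_u$ and $(\partial_i\psi_u(x_t))_u$, for $t\in[Q]$ and $i\in[d]$. The values and gradients of $L_z$ at these points reveal exactly $\Pi z$. Define $\Pi_1$ on $\R^{\mathcal V}$ in the same way from the functions $\varphi_v$.

\begin{lemma}\label{lem:power}
For every $w\in\mathcal V$, we have $\|\Pi e_w\|_2\le\|\Pi_1e_w\|_2^{16}$. Consequently, at least $99\%$ of the points $w\in\mathcal V$ satisfy
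\begin{align}\label{eq:hidden}
\|\Pi e_w\|_2\le\big(100\,Q(d+1)2^{-d}\big)^8.
\end{align}
\end{lemma}
\begin{proof}
Let $y=\Pi_1e_w$ and $h=\sum_vy_v\varphi_v$. Then $h$ and $\varphi_w$ have the same value and gradient at every $x_t$. The same is therefore true of $h^{16}$ and $\varphi_w^{16}=\psi_w$.

Let $v_1,\dots,v_{16}\in\mathcal V$ have average $u\in\mathcal W$. The point $u$ determines the number $j_i$ of these vectors whose $i$-th coordinate is positive. Completing the square gives
\begin{align*}
\varphi_{v_1}\cdots\varphi_{v_{16}}=\psi_u\prod_{i=1}^d\exp(-j_i(16-j_i)/4).
\end{align*}
Exactly $\prod_i\binom{16}{j_i}$ tuples have average $u$. Expanding $h^{16}=\sum_uy'_u\psi_u$, we get
\begin{align*}
\|y'\|_2^2\le\sum_{u\in\mathcal W}\ \prod_{i=1}^d\binom{16}{j_i}e^{-j_i(16-j_i)/2}\sum_{v_1+\dots+v_{16}=16u}y_{v_1}^2\cdots y_{v_{16}}^2\le\|y\|_2^{32},
\end{align*}
where the first step is Cauchy--Schwarz, and the second step uses $\binom{16}{j}\le16^{\min\{j,16-j\}}\le e^{j(16-j)/2}$. Since $\Pi y'=\Pi e_w$, the first claim follows. The second follows from Markov's inequality and $\sum_w\|\Pi_1e_w\|_2^2=\mathrm{rank}(\Pi_1)\le Q(d+1)$.
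\end{proof}

\subsection{Query Lower Bounds}\label{sec:query}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_inf}]\label{thm:lower}
Consider a randomized adaptive algorithm that makes at most $Q$ queries anywhere in $\R^d$, receives $L(x)$ and $\nabla L(x)$, and returns an $\epsilon$-minimizer with probability at least $2/3$ for every loss in Definition~\ref{def:loss}.
\begin{itemize}
\item Part 1. Let $\epsilon\le c/B$. For some $d=O(B\log(1/\epsilon))$, we have $Q\ge(B\epsilon)^{-cB}$, even if $n=2$, $V=I_2$ and the replies are exact.
\item Part 2. Let $\epsilon\le c$ and $q\ge1$, let $B$ be large in terms of $q$, and allow errors of size $\exp(-B^q)$ in the replies. For some $d$ and $n=d+1\le B^2$, we have $Q\ge\exp(cB^2/(q\log B)^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
In both parts the loss is random, so it suffices to treat deterministic algorithms.

{\bf Proof of Part 1.} Let $d$ be the largest integer with $M=C_0Be^{C_0d/B}\le1/(40\epsilon)$. If $c$ is small, then $d\ge\frac{B}{2C_0}\log\frac1{B\epsilon}$, and $d$ exceeds any given constant. We assume $Q\le1.1^d$ and derive a contradiction.

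Let $\tau=17^{-d}/1000$. Choose $w\in\mathcal V$ uniformly, draw $z\sim\N(e_w,\tau^2I)$ in $\R^{\mathcal W}$, and run the algorithm on $L_z$. With probability at least $0.99$ we have $\|z-e_w\|_1\le0.1$. In that case $L_z$ is a valid loss by Lemma~\ref{lem:bumps}. Comparing with the point $w$ shows that every $\epsilon$-minimizer has $\psi_w(\wh x)\ge0.7$, and so has the same signs as $w$. Thus the guess $\wh w=r\cdot\mathrm{sign}(\wh x)$ equals $w$ with probability at least $0.66$.

Let $\mathbb P_w$ be the law of the transcript given $w$, and let $\mathbb P_0$ be its law when $z\sim\N(0,\tau^2I)$. Apply Gram--Schmidt to the measurement vectors and discard the redundant ones. The transcript is then equivalent to a list of numbers $\langle z,b_1\rangle,\langle z,b_2\rangle,\dots$, where the $b_i$ are orthonormal and each is determined by the earlier numbers. Given those earlier numbers, the $i$-th has law $\N(\langle e_w,b_i\rangle,\tau^2)$ under $\mathbb P_w$ and $\N(0,\tau^2)$ under $\mathbb P_0$. Hence
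\begin{align*}
\frac{d\mathbb P_w}{d\mathbb P_0}=\exp\Big(\frac{\langle\Pi e_w,\Pi z\rangle-\|\Pi e_w\|_2^2/2}{\tau^2}\Big).
\end{align*}
Let $\Omega_w$ be the set of transcripts that satisfy Eq.~\eqref{eq:hidden} and $\|\Pi z\|_2\le10\tau\cdot17^{d/2}$. On $\Omega_w$,
\begin{align*}
\frac{\|\Pi e_w\|_2}{\tau}\cdot10\cdot17^{d/2}\le C(d+1)^8(0.55^8\cdot17^{3/2})^d\le C(d+1)^8\,0.6^d.
\end{align*}
So for large $d$ the likelihood ratio is at least $0.99$ on $\Omega_w$. By Lemma~\ref{lem:power} and Markov's inequality, the average of $\mathbb P_0[\Omega_w]$ over $w$ is at least $0.98$. Therefore
\begin{align*}
2^{-d}\sum_w\mathbb P_w[\wh w\ne w]\ge0.99\cdot2^{-d}\sum_w\mathbb P_0[\Omega_w,\ \wh w\ne w]\ge0.99(0.98-2^{-d})>0.9,
\end{align*}
a contradiction.

{\bf Proof of Part 2.} Cauchy's formula on the plane slit along the negative axis gives, for $Z>0$,
\begin{align*}
\exp(-Z^{1/4})=\frac1\pi\int_0^\infty\frac{e^{-t^{1/4}/\sqrt2}\sin(t^{1/4}/\sqrt2)}{t+Z}\,dt=\int_\R\sigma(-\log Z-\xi)\,\mu_0(\xi)\,d\xi.
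\end{align*}
Here $t=e^{-\xi}$, and $\mu_0(\xi)=e^{-v}\sin(v)/\pi$ with $v=e^{-\xi/4}/\sqrt2$. Since $|\mu_0(\xi)|\le Ce^{-|\xi|/4}$, Lemma~\ref{lem:synth} applies to $c_1\mu_0$ with $\tau=2$, for an absolute constant $c_1\in(0,1]$. Let $(\xi,y)$ be the resulting pair.

Let $\lambda=4\log(2B^q)$ and $d=\lfloor B^2/(10q\log B)^2\rfloor$. Choose $w\in\{\pm1\}^d$ uniformly. Token $i\in[d]$ has row $-w_ie_i^\top$, offset $\lambda$ and scalar value $0$. One further token has row $0$, offset $-\xi$ and value $1$. The target is $y$. Then, for a constant $c_2$ that does not depend on $w$,
\begin{align*}
L(x)=c_2-\frac{c_1}2\exp(-Z(x)^{1/4}),\qquad Z(x)=\sum_{i=1}^de^{\lambda-w_ix_i}.
\end{align*}
The point $(\lambda+\log d)w$ has norm at most $B$, and $Z=1$ there. Outside the open orthant containing $w$, we have $Z^{1/4}\ge2B^q$. Since $\|\nabla Z\|_2\le Z$, both $|L-c_2|$ and $\|\nabla L\|_2$ are at most $\exp(-B^q)$ outside that orthant. So the oracle may reply $(c_2,0)$ there, and for $\epsilon\le c_1/10$ every $\epsilon$-minimizer lies inside the orthant. Under these constant replies, the queries and the output meet at most $Q+1$ open orthants. Hence $Q+1\ge\frac23\cdot2^d$.
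\end{proof}

\begin{remark}[Finite datasets]
The hard losses are expectations over continuous distributions. By the uniform law of large numbers for halfspaces, a large finite sample reproduces their values and gradients to any accuracy, uniformly on $\R^d$. So, after adjusting constants, Part 2 holds for finite datasets, and Part 1 holds for finite datasets with any positive error allowed in the replies.
\end{remark}

\begin{remark}[The output must leave the ball]\label{rem:proper}
Let $B=1$ and $L(x)=(1-\sigma(\theta^\top x))^2$ for a uniformly random unit vector $\theta$. Each exact value is one linear measurement of $\theta$. By rotation invariance, an output with $\|\wh x\|_2\le1$ after $Q$ forward passes has $\E(\theta^\top\wh x)^2\le(Q+1)/d$. For small constant $\epsilon$, success needs $\theta^\top\wh x\ge1/2$. So requiring $\|\wh x\|_2\le B$ forces $Q=\Omega(d)$.
\end{remark}

\subsection{Hardness of the Final Search}\label{sec:np}

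\v{S}\'ima \cite{sim02} proved that training one sigmoid neuron is NP-hard. The following variant matches our normalization and accuracy.

\begin{proposition}\label{prop:np}
Let $B=1$, $n=2$ and $V=I_2$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm finds an $\epsilon$-minimizer for a given finite dataset in time polynomial in its size and $1/\epsilon$.
\end{proposition}
\begin{proof}
We reduce from the following problem, which is NP-complete by Schaefer's dichotomy theorem \cite{sch78}. Given quadruples of indices in $[d]$, decide whether some $w\in\{\pm1\}^d$ sums to zero on each quadruple. Recall that $(\sigma(a^\top x+o)-y)^2$ is the loss of a two-token example whenever $\|a\|_2\le1$ and $y\in[0,1]$.

Choose a rational $o$ with $O(\log d)$ bits such that $q=e^o$ satisfies $\frac1{100d}\le1-2q\le\frac1{50d}$. For each $i\in[d]$, include the two losses $(\sigma(o\pm x_i)-1)^2$. With $S(t)=1+q^2+2q\cosh t$, their sum is a constant plus
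\begin{align*}
(1-q^2)^2\big(S(x_i)^{-1}-S(t_*)^{-1}\big)^2,\qquad\text{where }\cosh t_*=1+\frac{(1+q)^2(1-2q)}{2q^3}.
\end{align*}
Here $c/\sqrt d\le t_*\le1/\sqrt d$. For each quadruple, include the loss $(\sigma(\bar x)-1/2)^2$, where $\bar x$ is the average of its four coordinates. Let $N$ be the total number of examples.

If $w$ is a solution, then $t_*w$ lies in the unit ball and minimizes every coordinate term and every quadruple term. A coordinate with $||x_i|-t_*|\ge t_*/8$ raises the loss by at least $c/(Nd^2)$. If there is no such coordinate, a quadruple on which $\mathrm{sign}(x)$ does not sum to zero raises it by at least $c/(Nd)$. So for $\epsilon=c/(2Nd^2)$, the sign vector of every $\epsilon$-minimizer is a solution.
\end{proof}

\begin{thebibliography}{WHZ{$^+$}16}
\small

\bibitem[AHW95]{ahw95} P.~Auer, M.~Herbster, and M.~Warmuth. Exponentially many local minima for single neurons. In \emph{NeurIPS}, 1995.

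\bibitem[Aki26]{aki26} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.

\bibitem[Bac21]{bac21} F.~Bach. On the effectiveness of Richardson extrapolation in data science. \emph{SIAM Journal on Mathematics of Data Science}, 2021.

\bibitem[BJL{$^+$}19]{bjl+19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

\bibitem[CJJ{$^+$}23]{cjj+23} Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{FOCS}, 2023.

\bibitem[DLMS23]{dlms23} Y.~Deng, Z.~Li, S.~Mahadevan, and Z.~Song. Zero-th order algorithm for softmax attention optimization. arXiv preprint, July 2023.

\bibitem[DLS23]{dls23} Y.~Deng, Z.~Li, and Z.~Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

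\bibitem[GSB26]{gsb26} G.~Goel, M.~Soltanolkotabi, and P.~Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

\bibitem[LFLY18]{lfly18} C.~Li, H.~Farkhoor, R.~Liu, and J.~Yosinski. Measuring the intrinsic dimension of objective landscapes. In \emph{ICLR}, 2018.

\bibitem[MGN{$^+$}23]{mgn+23} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem[NS17]{ns17} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 2017.

\bibitem[OWSS20]{owss20} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. In \emph{ICLR}, 2020.

\bibitem[PTJ26]{ptj26} Y.~Peng, Z.~Tang, and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

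\bibitem[Sch78]{sch78} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem[\v{S}\'im02]{sim02} J.~\v{S}\'ima. Training a single sigmoidal neuron is hard. \emph{Neural Computation}, 2002.

\bibitem[Spa92]{spa92} J.~C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 1992.

\bibitem[Vyb20]{vyb20} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Advances in Mathematics}, 2020.

\bibitem[WHZ{$^+$}16]{whz+16} Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson, and N.~de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{Journal of Artificial Intelligence Research}, 2016.

\bibitem[YYFL23]{yyfl23} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. In \emph{COLT}, 2023.

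\bibitem[ZWZ{$^+$}26]{zwz+26} H.~Zhang, W.~Wu, F.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.

\bibitem[ZZQL26]{zzql26} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

\end{thebibliography}

\end{document}
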